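\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Optimal Rate of Convergence to the\\ Max-Margin Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient methods for linear classification see the data only through products with the data matrix and its transpose. For $n$ points in the unit ball with margin $\gamma$, successive works have improved the margin gap after $k$ such passes from $O(1/\log k)$ to $O(\log n/(\gamma k^2))$. We show that the optimal dimension-free rate is cubic. A deterministic homotopic method attains margin gap $O(\log^2 n/(\gamma k^3))$. For $\log n\le k\le n^{1/3}/2$, and from the point at which the data can be separated, no deterministic method improves on this by more than a constant factor. The same method is optimal for the angle gap and for the distance to the hard-margin SVM solution. As a consequence, the deterministic complexity of finding a separating hyperplane is $\Theta(\min\{\gamma^{-2},(\log n/\gamma)^{2/3}\})$ for $n\gtrsim\gamma^{-3}$, with no hidden logarithms. We also prove that randomization cannot improve the exponent $3$.
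\end{abstract}

\section{Introduction}

When training data are linearly separable, the optimization method decides which separator is returned and how soon. Soudry et al.\ \cite{soudry} showed that gradient descent on the logistic loss approaches the max-margin direction, with a margin gap of $O(1/\log k)$ after $k$ steps. Larger step sizes give $O(\log k/\sqrt k)$ \cite{nacson}. For the hinge loss, Molitor, Needell and Ward \cite{mnw} proposed a homotopic subgradient method, whose regularization shrinks from one stage to the next. They proved the rate $O(k^{-1/6+\delta})$ for its $L_2$ error and margin gap, bounded its angle gap, and suggested that these rates might be improved.

For $n$ points in the unit ball with margin $\gamma$, the margin gap was later reduced to $O(\log n/(\gamma k))$ \cite{jt} and, with momentum, to $O(\log n/(\gamma k^2))$ \cite{jst,whga}. Exponential rates are also known \cite{aprv,wmw}, but their constants depend on properties of the dataset other than $n$ and $\gamma$.

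An iteration of any of these methods multiplies once by the data matrix and once by its transpose. In this model, the cost of finding \emph{some} separator was recently determined up to logarithmic factors. The perceptron needs $O(\gamma^{-2})$ iterations \cite{novikoff} and its accelerated versions need $O(\sqrt{\log n}/\gamma)$ \cite{sp}. Kornowski and Shamir \cite{ks} proved a lower bound of $\widetilde\Omega(\gamma^{-2/3})$ for deterministic methods. Karmarkar, O'Carroll and Sidford matched it up to polylogarithmic factors \cite{kos2}, building on \cite{kos1}, and then improved the running time \cite{kos3}. The margin gap guaranteed in \cite{kos2} is $\widetilde O(k^{-3/2})$, which is better than momentum only for $k\lesssim\gamma^{-2}$. For a fixed margin, the best dimension-free rate that we know of has therefore remained $k^{-2}$.

We determine where this sequence of improvements ends. Let
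\begin{equation}\label{eq:psi}
\psi=\psi(n,k):=\min\left\{\frac1k,\ \frac{\log^2 n}{k^3}\right\}.
\end{equation}
For $\psi\lesssim\gamma^2$ and $n\ge 8k^3$, the best worst-case margin gap, angle gap and $L_2$ error of a deterministic method are of order
\[
\frac{\psi}{\gamma},\qquad \frac{\psi}{\gamma^2},\qquad \frac{\sqrt\psi}{\gamma^2},
\]
respectively. One homotopic method attains all three, without knowing $\gamma$.

\subsection{Contributions}

We give a method with a cubic rate (Theorem~\ref{thm:upper}), a deterministic lower bound that matches it in $k$, $n$ and $\gamma$ simultaneously (Theorem~\ref{thm:det}), and a cubic lower bound for randomized methods (Theorem~\ref{thm:rand}). Finding a $(1-\epsilon)$-approximation of the maximal margin previously took
$\min\{O(\gamma^{-1}\epsilon^{-1/2}\sqrt{\log n}),\ \widetilde O(\gamma^{-2/3}\epsilon^{-2/3})\}$
iterations. We reduce this to $O(\gamma^{-2/3}\epsilon^{-1/3}\log^{2/3}n)$. For constant $\epsilon$, our results close the logarithmic gaps between \cite{ks} and \cite{kos2}.

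Several ingredients come from earlier work. The outer loop is a level method in the tradition of \cite{lnn,bn,lan}, and Lemma~\ref{lem:stage} uses the usual Frank--Wolfe recursion \cite{fw}. The idea that each product reveals a piece of the matrix, and that the row norms limit the total size of these pieces, is due to \cite{kos1,kos2}. Our main new tool is Lemma~\ref{lem:select}, which selects points from nested convex subsets of the simplex with a square function of $\ell_1$ norm $O(\log n)$. It borrows entropic projection onto covering constraints from online algorithms \cite{aaabn,bgmn}.

The deterministic lower bound uses a resisting oracle \cite{ny}, as does \cite{ks}. Appending a constant feature to the instance of \cite{ks} would already give the exponent $3$ for the margin gap. Our instance is different, and it yields the sharp dependence on $n$ in all three error measures. The randomized lower bound uses the Gaussian conditioning technique of \cite{bhsw}.

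\subsection{Organization}

Section~\ref{sec:setup} describes the model and the method, and Section~\ref{sec:main} states the results. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:implement} discusses computational cost, the regularized hinge loss and bias terms. All lemmas are proved in Appendix~\ref{sec:lemmas}.

\section{Problem Setup}\label{sec:setup}

The data are $x_1,\dots,x_n\in\R^d$ with labels $y_j\in\{-1,1\}$. Let $Z\in\R^{n\times d}$ have rows $z_j=y_jx_j$. We write $\norm{\cdot}$ for the Euclidean or operator norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $\Delta$ for the probability simplex in $\R^n$. Logarithms are natural, and inequalities between vectors hold entrywise.

\begin{assumption}\label{as:sep}
We have $n\ge2$, $\norm{z_j}\le1$ for all $j$, and $Zw>0$ for some $w$.
\end{assumption}

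The hard-margin SVM solution is the shortest vector with zero hinge loss,
\[
w^*=\argmin\{\norm w: Zw\ge\one\},
\]
and the maximal margin is $\gamma=1/\norm{w^*}$. Let $v^*$ be the shortest vector in $\conv\{z_j\}$. It is characterized by
\begin{equation}\label{eq:opt}
v^*\in\conv\{z_j\}\qquad\text{and}\qquad z_j^\top v^*\ge\norm{v^*}^2\ \text{ for all } j.
\end{equation}
Thus $v^*/\norm{v^*}^2$ is feasible, while every feasible $w$ has $w^\top v^*\ge1$. It follows that $\gamma=\norm{v^*}$ and $w^*=v^*/\gamma^2$.

The same reasoning applies to the data projected onto a subspace $V$. Define
\[
\gamma_V=\min_{p\in\Delta}\norm{P_VZ^\top p}.
\]
This quantity is nondecreasing in $V$ and at most $\gamma$. If $\gamma_V>0$, then
\[
w_V=\argmin\{\norm w: w\in V,\ Zw\ge\one\}
\]
has norm $1/\gamma_V$ and margin $\gamma_V$. If $\gamma_V=0$ we put $w_V=0$.

\begin{definition}
A \emph{$k$-pass method} knows $n$ and $d$, computes at most $k$ products $Z^\top p$ and at most $k$ products $Zw$, and outputs a vector in $\R^d$. The products may come in any order. Each query, and the output, may depend arbitrarily on the earlier answers. The method has no other access to $Z$.
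\end{definition}

This is, up to a factor of two in $k$, the two-sided model of \cite{ks}. A subgradient of $\frac\lambda2\norm w^2+\frac1n\sum_j\ell(z_j^\top w)$ costs one product of each kind. The model therefore contains full-batch gradient and subgradient methods for every loss $\ell$, with any momentum, step sizes or regularization schedule.

Algorithm~\ref{alg} stores an orthonormal basis $E$ of a growing subspace $V$, together with the matrix $ZE$. Since $\norm{P_VZ^\top p}=\norm{(ZE)^\top p}$, it can evaluate this norm, and find $\gamma_V$ and $w_V$, without further products. As in \cite{mnw}, the work is divided into stages $s$, each with a prescribed number $t_s$ of inner iterations. The parameter that shrinks is a tolerance $\delta_s$. For $p,q\in\R^n_{\ge0}$, let
\[
D(p,q)=\sum_{j=1}^n\left[\Big(p(j)+\tfrac1n\Big)\log\frac{p(j)+1/n}{q(j)+1/n}-p(j)+q(j)\right]
\]
be the Bregman divergence of the shifted entropy, and put
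\[
L=2\log(2n).
\]

\begin{algorithm}
\caption{Homotopic level method}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} access to $Z$, number of passes $k$
\State $V=\{0\}$
\For{$s=0,1,2,\dots$}
  \State $\delta_s=(2/3)^s$, \ $\ell_s=\gamma_V^2+\delta_s/3$, \ $t_s=\big\lceil\min\{12/\delta_s,\ (81L^2/\delta_s)^{1/3}\}\big\rceil$
  \State $p_0=\nu_0=0\in\R^n$
  \For{$i=1,\dots,t_s$}
    \State $A_i=\{p\in\Delta:\norm{P_VZ^\top p}^2\le\ell_s\}$; if $A_i$ is empty, end stage $s$
    \State $(p_i,\nu_i)=\argmin\{D(p,p_{i-1})+D(\nu,\nu_{i-1}):\ p\in A_i,\ \nu\ge p\}$
    \State Compute $Z^\top p_i$, and let $r_i=\norm{(I-P_V)Z^\top p_i}$
    \State $e_i=(I-P_V)Z^\top p_i/r_i$, or $e_i=0$ if $r_i=0$
    \State Compute and store $Ze_i$, and replace $V$ by $V+\R e_i$
    \State If $k$ passes have been made, output $w_V$ and stop
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The auxiliary vector $\nu_i$ records the running maximum of the weights, so a weight pays an extra penalty when it rises above all of its past values. This gives the estimate on which the analysis rests.

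\begin{lemma}\label{lem:select}
Let $n\ge2$ and let $\Delta\supseteq A_1\supseteq\dots\supseteq A_t$ be nonempty closed convex sets. Starting from $p_0=\nu_0=0$, define $(p_i,\nu_i)$ as in Algorithm~\ref{alg}. Then
\[
\sum_{j=1}^n\left(\sum_{i=1}^t\big(p_i(j)-p_{i-1}(j)\big)^2\right)^{1/2}\le L.
\]
\end{lemma}

\begin{remark}
The bound does not depend on $t$. Ordinary entropic projections control the squared increments of each weight relative to its current size. The vector $\nu$ also controls $\sum_j\max_ip_i(j)$, and the lemma combines these two facts.
\end{remark}

\section{Main Results}\label{sec:main}

Recall $\psi$ from \eqref{eq:psi}. We have not tried to optimize constants.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:sep}, the subspace $V$ built by Algorithm~\ref{alg} in $k\ge1$ passes satisfies
\[
\gamma^2-\gamma_V^2\le C\psi(n,k),\qquad C=10^6.
\]
In particular, the output has zero hinge loss as soon as $C\psi<\gamma^2$.
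\end{theorem}

\subsection{Rates for the $L_2$ error, angle gap and margin gap}

We use the three error measures of \cite{mnw}.

\begin{definition}
For $w\ne0$, the $L_2$ error is $\norm{w-w^*}$, and
\[
\text{angle gap}=1-\frac{w^\top w^*}{\norm w\norm{w^*}},\qquad
\text{margin gap}=\gamma-\min_j\frac{z_j^\top w}{\norm w}.
\]
\end{definition}

\begin{corollary}\label{cor:gaps}
If $C\psi\le\gamma^2/2$, the output $w$ of Algorithm~\ref{alg} satisfies
\[
\text{margin gap}\le\frac{C\psi}{\gamma},\qquad
\text{angle gap}\le\frac{C\psi}{\gamma^2},\qquad
\norm{w-w^*}\le\frac{\sqrt{2C\psi}}{\gamma^2}.
\]
\end{corollary}

Table~\ref{tab:rates} compares the margin gap with earlier guarantees.

\begin{table}[h]
\centering
\def\arraystretch{1.2}
\begin{tabular}{|l|c|}
\hline
Method & Margin gap\\
\hline\hline
Gradient descent, logistic loss \cite{soudry} & $O(1/\log k)$\\
Homotopic subgradient method, hinge loss \cite{mnw} & $O(k^{-1/6+\delta})$\\
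Normalized gradient descent \cite{jt} & $O(\log n/(\gamma k))$\\
Matrix game solver \cite{kos2} & $\widetilde O(k^{-3/2})$\\
Momentum \cite{jst,whga} & $O(\log n/(\gamma k^2))$\\
\hline
Algorithm~\ref{alg} & $O(\log^2n/(\gamma k^3))$\\
Every deterministic method & $\Omega(\log^2n/(\gamma k^3))$\\
Every randomized method & $\Omega(\log n/(\gamma k^3))$\\
\hline
\end{tabular}
\caption{Margin gap after $k$ passes. The first two rows hide data-dependent constants. The lower bounds are shown for $\log n\le k\le n^{1/3}/2$ and $\psi\lesssim\gamma^2$.}
\label{tab:rates}
\end{table}

\subsection{Lower bounds}

We take the output of a method to be nonzero, so that its gaps are defined. In both theorems $c>0$ is a universal constant. The parameter $\beta$ allows the margin of the hard instance to be prescribed.

\begin{theorem}\label{thm:det}
Let $k\ge1$, $n\ge8k^3$ and $\beta\in[0,\frac12]$. For every deterministic $k$-pass method there are $n$ points in $\R^{2k+3}$ satisfying Assumption~\ref{as:sep}, with $\beta^2\le\gamma^2\le\beta^2+\psi$, on which its output $w$ has
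\begin{equation}\label{eq:lower}
\text{margin gap}\ge\frac{c\psi}{\gamma},\qquad
\text{angle gap}\ge\frac{c\psi}{\gamma^2},\qquad
\norm{w-w^*}\ge\frac{c\sqrt\psi}{\gamma^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rand}
Let $k\ge1$, $n\ge100k$ and $\beta\in[0,\frac12]$, and put $\psi'=\min\{k,\log(n/k)\}/k^3$. For every randomized $k$-pass method there are $n$ points in $\R^{10k+12}$ satisfying Assumption~\ref{as:sep}, with $\beta^2\le\gamma^2\le\beta^2+\psi'$, on which \eqref{eq:lower} holds with $\psi'$ in place of $\psi$ with probability at least $1/2$.
\end{theorem}

Inverting the deterministic bounds gives the exact order of the number of passes.

\begin{corollary}\label{cor:complexity}
Let $\beta,\epsilon\in(0,\frac12]$ and $n\ge(\epsilon\beta^2)^{-3/2}$. Consider all datasets of $n$ points, in any dimension, that satisfy Assumption~\ref{as:sep} with $\gamma\ge\beta$. The number of passes that is necessary and sufficient for a deterministic method to guarantee margin at least $(1-\epsilon)\gamma$ is
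\[
\Theta\left(\min\left\{\frac1{\epsilon\beta^2},\ \Big(\frac{\log^2n}{\epsilon\beta^2}\Big)^{1/3}\right\}\right).
\]
With $\epsilon=\frac12$, the same number is necessary merely to find $w$ with $Zw>0$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Lemma~\ref{lem:resid} shows that the residuals $r_i$ in a stage of length $t$ are of size $L/t$ on average. Lemma~\ref{lem:stage} shows that they enter the error squared, and that averaging gains a further factor $1/t$. Together these give the cubic rate. Lemma~\ref{lem:gaps} converts between the error measures.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:resid}
If a stage of Algorithm~\ref{alg} makes $t$ passes, then $r_1+\dots+r_t\le L$.
\end{lemma}

A long stage therefore certifies that its level is almost as large as $\gamma^2$.

\begin{lemma}\label{lem:stage}
If stage $s$ makes $t\ge1$ passes, then
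\[
\gamma^2\le\ell_s+\min\left\{\frac4t,\ \frac{27L^2}{t^3}\right\}.
\]
\end{lemma}

The last lemma serves for both the upper and the lower bounds.

\begin{lemma}\label{lem:gaps}
Let $w\ne0$ and $\rho=\dist(v^*,\R w)$. Then
\[
\frac{\text{margin gap}}{\gamma}\ge\text{angle gap}\ge\frac{\rho^2}{2\gamma^2},
\qquad \norm{w-w^*}\ge\frac{\rho}{\gamma^2}.
\]
Moreover, if $\gamma_V>0$ then $\norm{w_V-w^*}^2\le\gamma_V^{-2}-\gamma^{-2}$.
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:gaps}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a_s$ be the value of $\gamma_V^2$ at the start of stage $s$, so that $\ell_s=a_s+\delta_s/3$. We show by induction that
\begin{equation}\label{eq:invariant}
\gamma^2-a_s\le\delta_s.
\end{equation}
For $s=0$ this says $\gamma^2\le1$. Suppose that it holds for $s$. If the stage ends because some $A_i$ is empty, then $a_{s+1}>\ell_s$, and so
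\[
\gamma^2-a_{s+1}\le\delta_s-\delta_s/3=\delta_{s+1}.
\]
Otherwise the stage makes $t_s$ passes. Lemma~\ref{lem:stage} and the choice of $t_s$ then give
\[
\gamma^2\le\ell_s+\delta_s/3=a_s+\delta_{s+1}\le a_{s+1}+\delta_{s+1}.
\]
This proves \eqref{eq:invariant}.

Every stage makes at least one pass, since $\ell_s>a_s$ implies that $A_1$ is nonempty. Let $s$ be the stage containing the $k$th pass. Then $\gamma^2-\gamma_V^2\le\delta_s$ and $k\le t_0+\dots+t_s$. Both terms in the definition of each $t_\sigma$ exceed $8$, so rounding up costs at most a factor $9/8$. Summing geometric series,
\[
\sum_{\sigma\le s}\delta_\sigma^{-1}\le3\delta_s^{-1},\qquad
\sum_{\sigma\le s}\delta_\sigma^{-1/3}\le8\delta_s^{-1/3}.
\]
Hence $k\le41/\delta_s$ and $k\le9(81L^2/\delta_s)^{1/3}$. Since $L\le4\log n$,
\[
\delta_s\le\min\left\{\frac{41}{k},\ \frac{(243L)^2}{k^3}\right\}\le10^6\psi.\qedhere
\]
\end{proof}

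\begin{proof}[Proof of Corollary~\ref{cor:gaps}]
We have $\gamma_V^2\ge\gamma^2/2$. The margin gap of $w_V$ is $\gamma-\gamma_V\le(\gamma^2-\gamma_V^2)/\gamma\le C\psi/\gamma$. The other two bounds follow from Lemma~\ref{lem:gaps}, because $\gamma_V^{-2}-\gamma^{-2}\le2C\psi/\gamma^4$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

By Lemma~\ref{lem:gaps}, it suffices to keep $v^*$ far from the line spanned by the output. In the deterministic case, each product with $Z^\top$ uses up about a fraction $h$ of the rows that are still hidden. With $n$ rows we can afford $h\approx(\log n)/k$, which is the source of the logarithm. In the randomized case we encode a Gaussian linear system in the data.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:vertex}
Let $S\subseteq\{1,\dots,n\}$, $h\in(0,\frac12]$ and $p_1,\dots,p_t\in\R^n$. There is a vector in $[h-1,h]^n$ that vanishes outside $S$, is orthogonal to $\one,p_1,\dots,p_t$, and has at least $(1-h)|S|-(t+1)$ entries equal to $h$.
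\end{lemma}

The next lemma says that a small constant fraction of $m$ products does not locate the solution of an $m\times m$ Gaussian system.

\begin{lemma}\label{lem:gauss}
Let $K\ge1$ and $m=10K$. Let $G\in\R^{m\times m}$ have independent $N(0,1)$ entries, and let $b$ be a fixed unit vector. Suppose that a deterministic algorithm adaptively computes at most $K$ products with $G$ and at most $K$ with $G^\top$. If $X$ is the span of the vectors that it multiplies by $G$, then
\[
\E\,\norm{P_{X^\perp}G^{-1}b}^{-2}\le4.
\]
\end{lemma}

We also use three standard facts about an $m\times m$ standard Gaussian matrix $G$. For $\tau>0$ and a fixed unit vector $b$,
\begin{gather}
\Pr\big(\norm G\ge2\sqrt m+\tau\big)\le e^{-\tau^2/2},\qquad
\Pr\big(\norm{G^{-1}}\ge\tau\sqrt m\big)\le2.35/\tau,\label{eq:tails}\\
\norm{G^{-1}b}^{-1}\text{ is distributed as }|N(0,1)|.\label{eq:law}
\end{gather}
The bounds \eqref{eq:tails} are from \cite{ds} and \cite{sst}. For \eqref{eq:law}, rotate $b$ to the first coordinate vector. Then $\norm{G^{-1}b}^{-1}$ is the distance from the first row of $G$ to the span of the others.

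\subsection{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $h=\min\{1/2,(\log n)/(6k)\}$, so that $\psi/36\le h^2/k\le\psi/4$. We will choose orthonormal vectors $u_0,\dots,u_{k+1}\in\R^{2k+3}$ and vectors $c_0,\dots,c_k\in\R^n$, and set $z_j=\beta u_0+\bar z_j$, where
\begin{equation}\label{eq:chain}
\bar z_j=\frac12\sum_{t=1}^k\big(c_{t-1}(j)-c_t(j)\big)u_t+\frac{c_k(j)}{2\sqrt k}\,u_{k+1}.
\end{equation}

\emph{Answering the queries.} By adding dummy queries, assume that the method makes exactly $k$ products with $Z^\top$, with vectors $p_1,\dots,p_k$. Fix a unit vector $u_0$, and let $c_0=h\one$ and $S_0=\{1,\dots,n\}$. When $p_t$ is queried, we make two choices.
\begin{itemize}
\item Let $c_t$ be the vector given by Lemma~\ref{lem:vertex} for $S_{t-1}$ and $p_1,\dots,p_t$. Put $S_t=\{j:c_t(j)=h\}\subseteq S_{t-1}$.
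\item Let $u_t$ be a unit vector orthogonal to $u_0,\dots,u_{t-1}$ and to all vectors multiplied by $Z$ so far.
\end{itemize}
When the method outputs $w$, choose $u_{k+1}$ orthogonal to $u_0,\dots,u_k$, to all vectors multiplied by $Z$, and to $w$. These are at most $2k+2$ conditions.

Since $c_i\perp p_t$ for all $i\ge t$, the product $Z^\top p_t$ involves only $c_0,\dots,c_t$ and $u_0,\dots,u_t$. The same holds for a product with $Z$ made after exactly $t$ products with $Z^\top$, because all later $u_i$ are orthogonal to that query. Thus every query can be answered when it is asked, and all answers agree with the final matrix. Since the method is deterministic, it outputs $w$ when run on this matrix.

\emph{Some row stays hidden.} Using $1-h\ge e^{-2h}$ and $n\ge8k^3$,
\[
|S_k|\ge(1-h)^kn-\sum_{t=1}^k(t+1)\ge n^{2/3}-2k^2>0.
\]

\emph{The rows.} If $j\in S_k$, then $\bar z_j=hu_{k+1}/(2\sqrt k)$. If $j\in S_{t-1}\setminus S_t$, then $c_i(j)=h$ for $i<t$ and $c_i(j)=0$ for $i>t$. In that case
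\begin{equation}\label{eq:row}
\bar z_j=\tfrac12\big(h-c_t(j)\big)u_t+\tfrac12c_t(j)\,u_{t+1},
\end{equation}
with the last coefficient divided by $\sqrt k$ when $t=k$. In all cases $\norm{z_j}^2\le\beta^2+1/2\le1$.

\emph{The solution.} Let $a=u_1+\dots+u_k+\sqrt k\,u_{k+1}$. Then $\norm a^2=2k$, and \eqref{eq:chain} telescopes to give $\bar z_j^\top a=h/2$ for every $j$.

We claim that $u_1,\dots,u_{k+1}$ lie in the convex cone generated by the $\bar z_j$. For $u_{k+1}$, use any $j\in S_k$. For $1\le t\le k$, the vector $c_t$ sums to zero and has a positive entry, so $c_t(j)<0$ for some $j$. By \eqref{eq:row}, $u_t$ is a positive combination of this $\bar z_j$ and $u_{t+1}$. The claim follows by downward induction.

Hence $a=\sum_j\alpha_j\bar z_j$ with $\alpha_j\ge0$. Taking the inner product with $a$ gives $\sum_j\alpha_j=4k/h$. The vector $\beta u_0+\frac{h}{4k}a$ therefore lies in $\conv\{z_j\}$. Its inner product with each $z_j$ is $\beta^2+h^2/(8k)$, which is also its squared norm. So the data are separable, and by \eqref{eq:opt},
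\begin{equation}\label{eq:chainmargin}
v^*=\beta u_0+\frac h{4k}a,\qquad \gamma^2=\beta^2+\frac{h^2}{8k}.
\end{equation}
Finally, $w\perp u_{k+1}$ implies
\[
\dist(v^*,\R w)^2\ge(u_{k+1}^\top v^*)^2=\frac{h^2}{16k}\ge\frac{\psi}{576},
\]
and Lemma~\ref{lem:gaps} gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Let $\delta=\epsilon\beta^2$ and $k_*=\min\{1/\delta,(\log^2n/\delta)^{1/3}\}\ge1$. After $\lceil Ck_*\rceil$ passes we have $C\psi\le\delta$. Theorem~\ref{thm:upper} then gives $\gamma_V^2\ge(1-\epsilon)\gamma^2$, which proves sufficiency.

At least one pass is always necessary, so assume that $k=\lfloor k_*/2000\rfloor\ge1$. Then $\psi\ge2000\delta$. Since $\log^2n\le5n^{1/3}$ and $1/\delta\le n^{2/3}$, we have $k_*^3\le5n$ and hence $8k^3\le n$. Apply the construction above. By \eqref{eq:chainmargin},
\[
\gamma^2\ge\beta^2+\psi/288>(1+6\epsilon)\beta^2\ge\beta^2/(1-\epsilon)^2.
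\]
A row $j\in S_k$ has $z_j^\top w=\beta u_0^\top w$, so the margin of $w$ is at most $\beta<(1-\epsilon)\gamma$.

For the last claim, take $\epsilon=1/2$ and run the construction without the term $\beta u_0$. The squared margin is still at least $\psi/288>\beta^2$, while $z_j^\top w=0$ for $j\in S_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

\begin{proof}
Let $m=10(k+1)$ and $s=\min\{m,\lfloor\log_5(n/m)\rfloor\}$. Since $n\ge100k$, we have $n/m\ge\max\{5,(n/k)^{1/3}\}$. Thus $s\ge1$, and $s$ is within universal constant factors of $\min\{k,\log(n/k)\}$. Put
\[
h=\frac{\sqrt s}{240\,m^{3/2}},\qquad \sigma=8\sqrt m.
\]
Then $c'\psi'\le h^2\le\psi'$ for a universal $c'>0$.

\emph{The data.} Split the coordinates of $\R^m$ into $\lceil m/s\rceil\le2m/s$ blocks of size at most $s$. By the usual volume argument, the unit sphere of each block has a $\frac12$-net with at most $5^s$ points. There are at most $m5^s\le n$ points in all. List them, with repetitions, as $f_1,\dots,f_n$.

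Every unit vector $u\in\R^m$ has a block of norm at least $\sqrt{s/(2m)}$. Unit vectors at distance at most $1/2$ have inner product at least $7/8$. Hence $\max_jf_j^\top u\ge\frac12\sqrt{s/m}$, and so
\begin{equation}\label{eq:ball}
\conv\{f_j\}\text{ contains the ball of radius }\tfrac12\sqrt{s/m}\text{ about the origin.}
\end{equation}
With $G$ and $b$ as in Lemma~\ref{lem:gauss}, define
\[
z_j=\left(\beta,\ \ h-\frac{b^\top f_j}{\sigma},\ \ \frac{G^\top f_j}{\sigma}\right)\in\R\times\R\times\R^m.
\]

\emph{A good event.} A product with $Z$ or $Z^\top$ can be computed from one product with $G$ or $G^\top$. Multiply the last block of the output $w$ by $G$ as an extra query, so that this block lies in $X$. Let $v=G^{-1}b$. Apply Lemma~\ref{lem:gauss} with $K=k+1$, conditionally on the coins of the method. Together with Markov's inequality, \eqref{eq:tails} and \eqref{eq:law}, it shows that
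\[
\norm G\le4\sqrt m,\qquad \norm{G^{-1}}\le30\sqrt m,\qquad \norm v\le8,\qquad \norm{P_{X^\perp}v}^2\ge\frac1{40}
\]
all hold with probability at least $1-e^{-2m}-0.08-0.1-0.1>1/2$. By averaging, there is a fixed $G$ satisfying the first three conditions for which the fourth has probability at least $1/2$ over the coins. Fix this $G$. Each of the three blocks of $z_j$ has norm at most $1/2$, so $\norm{z_j}\le1$.

\emph{The solution.} Let $f=\sigma h\,G^{-\top}v/(1+\norm v^2)$. Then
\[
\norm f\le\tfrac12\sigma h\norm{G^{-1}}\le120mh=\tfrac12\sqrt{s/m}.
\]
By \eqref{eq:ball}, $f=\sum_jp(j)f_j$ for some $p\in\Delta$. Since $b^\top G^{-\top}v=\norm v^2$,
\[
Z^\top p=\left(\beta,\ \ \frac{h}{1+\norm v^2},\ \ \frac{hv}{1+\norm v^2}\right).
\]
Also $z_j^\top(0,1,v)=h$ for every $j$. So the data are separable, and
\[
z_j^\top Z^\top p=\beta^2+\frac{h^2}{1+\norm v^2}=\norm{Z^\top p}^2.
\]
By \eqref{eq:opt}, $v^*=Z^\top p$, and $\beta^2\le\gamma^2\le\beta^2+\psi'$. With probability at least $1/2$,
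\[
\dist(v^*,\R w)\ge\frac{h\norm{P_{X^\perp}v}}{1+\norm v^2}\ge\frac{h}{65\sqrt{40}}.
\]
Lemma~\ref{lem:gaps} completes the proof.
\end{proof}

\section{Implementation remarks}\label{sec:implement}

\subsection{Work between passes}

Our results count passes, and we claim no improvement in total running time. Between passes, Algorithm~\ref{alg} orthogonalizes one vector and solves convex programs, which we assume are solved exactly. These programs involve only the stored matrix $M=ZE$, which has at most $k$ columns, so their size does not depend on $d$.

For a kernel machine, a pass needs a single product with the Gram matrix $ZZ^\top$, because
\[
r_i^2=p_i^\top ZZ^\top p_i-\norm{M^\top p_i}^2,\qquad r_iZe_i=ZZ^\top p_i-MM^\top p_i.
\]

\subsection{The regularized hinge loss}

The same scheme minimizes the objective studied in \cite{mnw},
\[
F_\lambda(w)=\frac\lambda2\norm w^2+\frac1n\sum_{j=1}^n\max\{0,1-z_j^\top w\},
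\]
and here no logarithm appears. Let $B=[0,1/n]^n$ and $\phi_V(p)=\norm{P_VZ^\top p}^2-2\lambda\one^\top p$. By the minimax theorem, $\min_B\phi_V=-2\lambda\min_VF_\lambda$.

In Algorithm~\ref{alg}, replace $\gamma_V^2$ by $\min_B\phi_V$ and take $A_i=\{p\in B:\phi_V(p)\le\ell_s\}$. Let $p_i$ be the Euclidean projection of $p_{i-1}$ onto $A_i$, and set $L=3$. For $q\in A_t$ we have $\sum_i\norm{p_i-p_{i-1}}^2\le\norm q^2\le1/n$. By Cauchy--Schwarz, the sum in Lemma~\ref{lem:select} is then at most $1\le L$.

The proofs of Lemmas~\ref{lem:resid} and~\ref{lem:stage} and of Theorem~\ref{thm:upper} now apply with $\min_B\phi_{\R^d}$ in place of $\gamma^2$. Indeed, the linear term commutes with convex combinations, and the initial gap is at most $\max_B\norm{Z^\top p}^2\le1$. After $k$ passes, the minimizer $w$ of $F_\lambda$ over $V$ and the global minimizer $w_\lambda^*$ therefore satisfy
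\[
F_\lambda(w)-F_\lambda(w_\lambda^*)\le\frac{C}{2\lambda k^3},\qquad
\norm{w-w_\lambda^*}\le\frac{\sqrt C}{\lambda k^{3/2}},
\]
where the second bound uses strong convexity. This is closely related to the results of \cite{kos1} for Euclidean games with bounded Frobenius norm.

\subsection{Incorporating a bias term}

Suppose that both classes are present and are strictly separated by an affine hyperplane. Replace $\Delta$ by $\{p\in\Delta:\sum_jy_jp(j)=0\}$. Then $\gamma_V$ is half the distance between the projected convex hulls of the two classes. When positive, this is the best margin of an affine hyperplane with normal in $V$. Lemma~\ref{lem:select} allows arbitrary closed convex subsets of $\Delta$, so the bound of Theorem~\ref{thm:upper} holds for the affine margin with the same proof.

\section{Conclusion}

Among methods that access separable data through matrix-vector products, the optimal dimension-free rate is $k^{-3}$ for the margin and angle gaps, and $k^{-3/2}$ for the distance to the hard-margin SVM solution. For deterministic methods and $n\ge8k^3$, the dependence on the margin and on the sample size is also exact.

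Two questions remain. For randomized methods with $\log n\le k\le n^{1/3}/2$, our bounds on the margin gap differ by a factor of $\log n$, and we do not know which is sharp. We also do not know whether the cubic rate can be attained while storing only a constant number of vectors, as momentum methods do.

\appendix

\section{Lemma Proofs}\label{sec:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
For fixed $p$, the minimizer of $D(\nu,\nu_{i-1})$ over $\nu\ge p$ is the entrywise maximum of $p$ and $\nu_{i-1}$. Since $A_i$ is compact, the pair $(p_i,\nu_i)$ exists, and
\begin{equation}\label{eq:runmax}
\nu_t(j)=\max_{0\le i\le t}p_i(j).
\end{equation}

The pair $(p_i,\nu_i)$ is the Bregman projection of $(p_{i-1},\nu_{i-1})$ onto the convex set $\{(p,\nu):p\in A_i,\ \nu\ge p\}$. Fix $q\in A_t$. The point $(q,q)$ belongs to every one of these sets. First-order optimality therefore gives the three-point inequality
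\[
D(q,p_i)+D(q,\nu_i)+D(p_i,p_{i-1})+D(\nu_i,\nu_{i-1})\le D(q,p_{i-1})+D(q,\nu_{i-1}).
\]
The convex function $D(\cdot,0)$ is maximized over $\Delta$ at a vertex, so
\[
D(q,0)\le(1+\tfrac1n)\log(n+1)-1\le\log n\qquad(n\ge2).
\]
Let $Q=\sum_{i=1}^tD(p_i,p_{i-1})$. Summing over $i$ and dropping nonnegative terms,
\begin{equation}\label{eq:budget}
Q+D(q,\nu_t)\le2\log n.
\end{equation}

For $a,b>0$, write $\kappa(a,b)=a\log(a/b)-a+b$. We use two inequalities:
\[
\kappa(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad \kappa(a,b)\ge\frac b2-a\log2.
\]
The first is Taylor's theorem for $a\log a$, and the second restates $\kappa(a,b/2)\ge0$.

Let $N_j=\nu_t(j)+1/n$ and $N=\sum_jN_j$. Since $\sum_j(q(j)+1/n)=2$, the second inequality gives $D(q,\nu_t)\ge N/2-2\log2$. With \eqref{eq:budget}, this yields
\[
Q+N/2\le2\log(2n)=L.
\]
Let $Q_j$ be the contribution of coordinate $j$ to $Q$. By the first inequality and \eqref{eq:runmax},
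\[
\sum_{i=1}^t\big(p_i(j)-p_{i-1}(j)\big)^2\le2N_jQ_j.
\]
Finally, by the Cauchy--Schwarz and arithmetic-geometric mean inequalities,
\[
\sum_j\sqrt{2N_jQ_j}\le\sqrt{2NQ}\le Q+N/2\le L.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:resid}}]
Within a stage the level is fixed and $V$ grows, so $A_1\supseteq\dots\supseteq A_t$ and Lemma~\ref{lem:select} applies. Just before pass $i$ we have $Z^\top p_{i-1}\in V$ and $e_i\perp V$. This includes $i=1$, because $p_0=0$. Hence
\[
r_i=e_i^\top Z^\top(p_i-p_{i-1})=\sum_{j=1}^n(z_j^\top e_i)\big(p_i(j)-p_{i-1}(j)\big).
\]
The nonzero $e_i$ are orthonormal, so $\sum_i(z_j^\top e_i)^2\le\norm{z_j}^2\le1$. Sum over $i$ and apply Cauchy--Schwarz separately for each $j$:
\[
\sum_{i=1}^tr_i\le\sum_{j=1}^n\left(\sum_{i=1}^t\big(p_i(j)-p_{i-1}(j)\big)^2\right)^{1/2}\le L.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
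Let $R>0$, and suppose that $r_i\le R$ for the indices $i_1<\dots<i_m$, where $m\ge1$. Put $v_0=0$ and
\[
v_l=(1-\theta_l)v_{l-1}+\theta_lZ^\top p_{i_l},\qquad\theta_l=\frac2{l+1}.
\]
Since $\theta_1=1$, we have $v_l\in\conv\{z_j\}$ for $l\ge1$.

Let $V$ be the subspace just before pass $i_l$. Then $v_{l-1}\in V$ and $\norm{P_VZ^\top p_{i_l}}^2\le\ell_s$. By Pythagoras and convexity,
\begin{align*}
\norm{v_l}^2&=\norm{(1-\theta_l)v_{l-1}+\theta_lP_VZ^\top p_{i_l}}^2+\theta_l^2r_{i_l}^2\\
&\le(1-\theta_l)\norm{v_{l-1}}^2+\theta_l\ell_s+\theta_l^2R^2.
\end{align*}
With $g_l=\norm{v_l}^2-\ell_s$, this implies $l(l+1)g_l\le(l-1)l\,g_{l-1}+4R^2$. Summing over $l$,
\[
\gamma^2-\ell_s\le g_m\le\frac{4R^2}{m+1}.
\]

Every $r_i$ is at most $1$, so we may take $R=1$ and $m=t$. This gives the bound $4/t$. Alternatively, take $R=3L/(2t)$. By Lemma~\ref{lem:resid}, at most $2t/3$ of the residuals exceed $R$, so we may take $m\ge t/3$. This gives the bound $27L^2/t^3$.
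\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gaps}}]
Let $\theta$ be the angle between $w$ and $v^*$, so that $\sin\theta=\rho/\gamma$. The angle gap is $1-\cos\theta\ge\frac12\sin^2\theta$. Since $v^*\in\conv\{z_j\}$,
\[
\min_jz_j^\top w\le w^\top v^*=\gamma\norm w\cos\theta,
\]
and so the margin gap is at least $\gamma(1-\cos\theta)$. Next, $\norm{w-w^*}\ge\dist(w^*,\R w)=\rho/\gamma^2$.

For the last claim, $w^*$ is the projection of the origin onto a convex set containing $w_V$. Thus $(w_V-w^*)^\top w^*\ge0$, which gives $\norm{w_V-w^*}^2\le\norm{w_V}^2-\norm{w^*}^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vertex}}]
The vectors in $[h-1,h]^S$ that satisfy the $t+1$ orthogonality conditions form a polytope containing $0$. Let $a$ be a vertex, extended by zero outside $S$. At most $t+1$ of its coordinates in $S$ lie strictly between $h-1$ and $h$, since otherwise $a$ could be moved in two opposite directions within the polytope. The numbers $h-a(j)$, $j\in S$, are nonnegative and sum to $h|S|$, so at most $h|S|$ coordinates equal $h-1$. All remaining coordinates in $S$ equal $h$.
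\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
We work on the almost sure event that $G$ is invertible, and we reveal more than the algorithm asks for. We maintain subspaces $X$ and $Y$ such that $G$ is known on $X$, $G^\top$ is known on $Y$, $b\in Y$ and $GX\subseteq Y$.

Initially $X=\{0\}$ and $Y=\R b$. A query to $G^\top$ is added to $Y$. A query $x$ to $G$ may be taken to be a unit vector orthogonal to $X$, since its component in $X$ reveals nothing. We add $x$ to $X$, add $Gx$ to $Y$, and reveal $G^\top$ on the enlarged $Y$.

Given the history, $P_{Y^\perp}G|_{X^\perp}$ is a standard Gaussian map from $X^\perp$ to $Y^\perp$. This follows by induction, since each disclosure exposes one row or one column of this block, in orthonormal bases determined by the history. Write $\mu=\dim Y^\perp$. As $\dim Y\le2K+1$, we always have
\[
\mu-2\ge5K=m/2.
\]

\emph{A potential.} Let $O=Y\cap(GX)^\perp$. Then $\dim O=\dim Y-\dim X$ and $G^\top O\subseteq X^\perp$. Define
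\[
\Phi=\min\{\norm{G^\top a}^2:\ a\in O,\ b^\top a=1\}.
\]
Initially $\E\Phi=m$. A query to $G^\top$ can only enlarge $O$, so it cannot increase $\Phi$.

Consider a query $x$ to $G$, and use primes for the updated objects. The vector $\xi=P_{Y^\perp}Gx$ is standard Gaussian in $Y^\perp$. With $\chi=\norm\xi$, we have
\[
G^\top\xi/\chi=\chi x+\zeta,
\]
where $\zeta$ is standard Gaussian in $(X')^\perp$ and independent of $\xi$. Let $a$ attain $\Phi$, and put $g=G^\top a$ and $\alpha=x^\top g$. The vector $a'=a-\alpha\xi/\chi^2$ lies in $O'$ and satisfies
\[
b^\top a'=1,\qquad G^\top a'=g-\alpha x-\alpha\zeta/\chi.
\]

We may add to $a'$ any element of $O_0=\{u\in O:u\perp b,\ u\perp Gx\}\subseteq O'$. The space $W=G^\top O_0$ is determined by the history, lies in $(X')^\perp$, and has dimension at least $\dim O-2$. Use this freedom to cancel the component of $\zeta$ in $W$. Then
\[
\Phi'\le\norm{g-\alpha x-\alpha\zeta_0/\chi}^2,
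\]
where $\zeta_0$ is independent of $\chi$ and is standard Gaussian in a space of dimension at most
\[
(m-\dim X-1)-(\dim Y-\dim X-2)=\mu+1.
\]
Since $\E\chi^{-2}=1/(\mu-2)$ and $\alpha^2\le\Phi$,
\[
\E[\Phi'\mid\text{history}]\le\Phi-\alpha^2+\alpha^2\,\frac{\mu+1}{\mu-2}\le\Big(1+\frac3{5K}\Big)\Phi.
\]
There are at most $K$ such queries, so at the end $\E\Phi\le e^{3/5}m<2m$.

\emph{From the potential to the solution.} Condition on the final history and let $v=G^{-1}b$. Decompose $X^\perp$ orthogonally as $G^\top O\oplus N$, so that $\dim N=\mu$. Write $P_{X^\perp}v=q+v_N$ accordingly. For every $a\in O$,
\[
(G^\top a)^\top q=(G^\top a)^\top v=a^\top b.
\]
Hence $q$ is determined by the history. Taking $a$ to be the minimizer shows that $\norm q^{-2}\le\Phi$.

Because $b\in Y$ and $GX\subseteq Y$, projecting $Gv=b$ onto $Y^\perp$ gives
\[
Hv_N=-P_{Y^\perp}Gq,\qquad H=P_{Y^\perp}G|_N.
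\]
Here $H$ is a standard Gaussian $\mu\times\mu$ matrix. Since $q\perp N$, the right-hand side is $\norm q$ times a standard Gaussian vector independent of $H$. By \eqref{eq:law},
\[
\E\big[\norm{v_N}^{-2}\mid\text{history}\big]=\frac{\norm q^{-2}}{\mu-2}\le\frac{2\Phi}{m}.
\]
Since $\norm{P_{X^\perp}v}\ge\norm{v_N}$, taking expectations proves the lemma.
\end{proof}

\end{document}
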